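\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[page]{appendix}
\usepackage[hmargin=3cm,vmargin={3cm,3.5cm}]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tos}{\overset{*}{\Rightarrow}}

\title{Tail orders of interspike intervals in wide balanced networks of perfect integrate and fire neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The spike trains of one layer of neurons drive the next, so it matters which features of the interspike intervals survive transmission. The order of a regularly-varying tail is known to survive in biased perfect integrators with fully tail-dependent input. Here we treat the balanced case. We consider feedforward trees of perfect integrate and fire neurons fed by independent renewal sources. The tail order is read from the mean histogram of long intervals, in the limit where the number of inputs per neuron and the observation window diverge. We prove that each layer halves the distance of the order from $1$. Poisson sources give the order $1-2^{-k}$ in layer $k$, so the Gerstein--Mandelbrot exponent is the first term of the sequence $1/2,3/4,7/8,\dots$ Sources of order $\alpha\in(0,2)\setminus\{1\}$ give $1-2^{-k}|1-\alpha|$, provided, when $\alpha>1$, that the number of inputs grows fast enough. The Poisson exponents persist under a slow leak, and they are multiplied by $\gamma$ when the sources share an inverse $\gamma$-stable clock.
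\end{abstract}

\section{Introduction}

A model of a single neuron begins with assumptions on its input. Inside a network that input is produced by other neurons, so the assumptions have to agree with what the model itself emits. The Poisson assumption fails this test \cite{Lindner}. Self-consistent descriptions have mostly been sought through second-order statistics, by feeding the output spectrum of a neuron back as its input \cite{Dummer,Wieland}.

Another feature of a spike train is the tail of its interspike intervals (ISIs), which is close to a power law in a number of recordings \cite{GM,Tsubo}. Gerstein and Mandelbrot \cite{GM} obtained such a tail from a perfect integrate and fire (IF) neuron with many weak inputs. When excitation and inhibition cancel, the membrane potential is a driftless Brownian motion, and an ISI exceeds $x$ with probability of order $x^{-1/2}$. Their input is Poissonian and their output is not, which leaves open what the next neuron does.

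Lansky, Polito and Sacerdote \cite{LPS} posed the consistency problem for tails. They took input ISIs that are regularly varying of order $\alpha\in(0,1)$ and fully tail dependent across neurons. Under further independence hypotheses, and for a biased walk of synaptic jumps, they found the same order in the output. They set the balanced case aside. They also asked by what mechanism successive layers could turn a Poisson input into a heavy-tailed one.

We address these two questions together. Our setting is that of Gerstein and Mandelbrot, repeated in every layer of a feedforward tree: each neuron has many independent inputs, and excitation matches inhibition. Balance of this kind is a standard hypothesis for cortex \cite{SN,VS}. In the limit of many inputs and long observation, we prove that a layer acts on tail orders in $(0,1)$ by
\begin{align}\label{map}
    \alpha\longmapsto\frac{1+\alpha}{2}.
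\end{align}
Thus none of these orders is reproduced, and all are driven to $1$. With Poisson sources, layer $k$ has order $1-2^{-k}$. The same exponent governs the growth of the Fano factor with the counting window. This is the usual time-domain signature of $1/f^\alpha$ noise \cite{LT}, so the exponent of $1/f$ noise is approached through depth alone.

The reason for \eqref{map} is simple. Suppose that the pooled input fluctuates by $h^H$ over a short time $h$. The mean output in that time is proportional to $h$. It should therefore consist of a burst of size $h^H$ that occurs with probability $h^{1-H}$. This gives the tail order $H$ and a count variance $h^{1+H}$. Pooling many such trains retains only their covariance, so the next input has $2H'=1+H$.

Parts of this picture are known. Superposed renewal processes with finite mean and infinite variance can converge to fractional Brownian motion \cite{GK}, which has been used as an input for IF models \cite{ROT}. For this process Molchan \cite{Molchan} found the persistence exponent $1-H$, and Benigni, Cosco, Shapira and Wiese \cite{BCSW} showed that the record set has dimension $H$. Bounds that are sharp up to a logarithm are in \cite{AGP}, and sharp persistence asymptotics were obtained recently in \cite{Monch,Sharp}. We claim nothing new about the persistence of fractional Brownian motion. Covariance recursions for wide artificial networks grew out of \cite{Neal}, and a depth-dependent fractal dimension was found in \cite{DMSV} for rough pointwise activations.

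To our knowledge, the law \eqref{map} and the resulting sequence of exponents are new. The main obstacle to a proof is that, from the second layer on, the input is a non-stationary Gaussian process defined only through a recursion. We identify a class of such processes that is closed under the IF mechanism, and prove a local limit theorem for the running maximum throughout this class.

Section \ref{model} describes the network, Section \ref{results} states the results, and Section \ref{conc} discusses their scope. Background and proofs are in the appendices.

\section{Model description}\label{model}

The neurons are arranged in layers $k=0,1,2,\dots$, and those of layer $0$ are called sources. A neuron of layer $k\ge1$ receives the spikes of $n$ neurons of layer $k-1$, with $n$ even. Different neurons have disjoint input pools, so the ancestors of a neuron form a tree. A spike of the $i$-th input changes the membrane potential by $e_i\in\{-1,1\}$. The signs are deterministic and are the same for all neurons of a layer.

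All potentials start from $0$ at time $0$. When a potential reaches the threshold $b\in\{1,2,\dots\}$, the neuron fires and is reset to $0$. If $N_k(t)$ is the number of spikes of a layer $k$ neuron in $(0,t]$ and $Y_k$ is its pooled input, then
\begin{align}\label{net}
    Y_k=\sum_{i=1}^n e_iN_{k-1,i},\qquad
    N_k(t)=\Bigl\lfloor \frac1b\max_{s\le t}Y_k(s)\Bigr\rfloor .
\end{align}
We observe the network on the time scale $T$, and take limits along a sequence of values of $(n,b,T)$ under the following assumptions.
\begin{itemize}
    \item[\textbf{A1}:] In layer $1$, $\sum_ie_i=0$. In the later layers, $n^{-1/2}\sum_ie_i\to\mu$ for some $\mu\in\mathbb{R}$.
    \item[\textbf{A2}:] The sources are independent copies of a renewal process whose interval $S$ has a density. One of the following holds:
    \begin{itemize}
        \item[(a)] the process is stationary and $\EE S^2<\infty$, in which case we put $\alpha_0=2$;
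        \item[(b)] it is stationary and $S$ is regularly varying of order $\alpha_0\in(1,2)$;
        \item[(c)] it starts afresh at time $0$ and $S$ is regularly varying of order $\alpha_0\in(0,1)$.
    \end{itemize}
    \item[\textbf{A3}:] $n\to\infty$, $T\to\infty$ and $b=O(\sqrt n)$. For non-Poisson sources of types (a) and (b) we also require $n\ge n_0(T)$, for a sufficiently large function $n_0$ that depends only on the law of $S$.
\end{itemize}
Assumption \textbf{A1} allows, after the first layer, an imbalance of the size that randomly drawn signs would produce. Assumption \textbf{A3} covers both a fixed threshold and the diffusion scaling $b\asymp\sqrt n$. For Poisson sources and for type (c), no relation between $n$ and $T$ is needed.

The output ISIs are not identically distributed, so we define their tail through the histogram. Let $\mathcal N_k(x)$ be the number of ISIs of a layer $k$ neuron that begin in $[0,T]$ and are longer than $xT$. The interval that begins at time $0$ is included, and an interval that never ends has infinite length.

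\begin{Definition}\label{order}
Layer $k$ has \emph{tail order} $\alpha$ if $G_k(x)=\lim\EE\,\mathcal N_k(x)$ exists for all $x>0$, and $G_k(x)\sim cx^{-\alpha}$ as $x\downarrow0$ for some $c\in(0,\infty)$.
\end{Definition}

The mean number of spikes in the window diverges, so the intervals counted here lie in the tail of the histogram. Letting $x\downarrow0$ removes the effect of the finite window. For a source of type (c) the definition returns the usual order: by Wald's identity and the renewal theorem for infinite means \cite[Section 8.6]{BGT},
\begin{align*}
    \EE\,\mathcal N_0(x)=(1+\EE N_0(T))\,\PP(S>xT)\longrightarrow\frac{\sin\pi\alpha_0}{\pi\alpha_0}\,x^{-\alpha_0}.
\end{align*}

\section{Input-output transformation of the tail order}\label{results}

We first study one neuron with a Gaussian input, and then the whole network. For a process $X$ and an interval $I=[s,t]$ we write $X(I)=X(t)-X(s)$ and $|I|=t-s$.

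\begin{Definition}
Let $H\in[1/2,1)$ and $\kappa>0$. The class $\mathcal G(H,\kappa)$ consists of the continuous Gaussian processes $(X(t))_{t\ge0}$, not necessarily centred, such that:
\begin{itemize}
    \item[\textup{(G1)}] $X(a\,\cdot)$ has the law of $a^\kappa X$ for every $a>0$;
    \item[\textup{(G2)}] $\Cov(X(I),X(J))\ge0$ for all intervals $I,J$;
    \item[\textup{(G3)}] $\Var X([1,1+h])\sim\sigma^2h^{2H}$ as $h\downarrow0$, for some $\sigma>0$.
\end{itemize}
\end{Definition}

For such an input put
\begin{align*}
    M(t)=\max_{s\le t}X(s),\qquad m=\EE M(1)>0,\qquad \Delta_h=M(1+h)-M(1).
\end{align*}
By \eqref{net}, $M$ is the rescaled spike count of a neuron with a small threshold. It clearly inherits (G1). It also inherits (G2).

\begin{Proposition}\label{assoc}
If $X\in\mathcal G(H,\kappa)$, then $\Cov(M(I),M(J))\ge0$ for all intervals $I,J$.
\end{Proposition}
\begin{proof}
We have
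\begin{align*}
    M([s,t])=\Bigl(\max_{s\le u\le t}\ \min_{0\le r\le s}X([r,u])\Bigr)^+ .
\end{align*}
Restrict time to a finite grid that contains $0$ and the endpoints of $I$ and $J$. Then $M(I)$ and $M(J)$ are nondecreasing functions of the increments of $X$ over the cells of the grid. By (G2) and Pitt's theorem, (F1) in Appendix \ref{back}, their covariance is nonnegative. As the mesh tends to zero, both variables converge in $L^2$.
\end{proof}

The next theorem describes the output over a short window. Up to two scale factors, its law depends on the input only through $H$.

\begin{Theorem}\label{local}
For each $H\in[1/2,1)$ there is a random variable $\zeta_H>0$, with $\EE\zeta_H^{\,p}<\infty$ for all $p\ge-1$, that has the following property. For every $\kappa>0$, every $X\in\mathcal G(H,\kappa)$ and every continuous $\varphi\colon[0,\infty)\to\mathbb{R}$ of polynomial growth,
\begin{align}\label{loc}
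    \lim_{h\downarrow0}h^{H-1}\,\EE\Bigl[\varphi\Bigl(\frac{\Delta_h}{\sigma h^H}\Bigr);\,\Delta_h>0\Bigr]
    =\frac{\kappa m}{\sigma}\,\EE\,\frac{\varphi(\zeta_H)}{\zeta_H}.
\end{align}
\end{Theorem}

The choice $\varphi(z)=z^2$ gives the input of the next layer, and the choice $\varphi=1$ gives the silent periods. To state this, let $\mathcal R=\{t\ge0:X(t)=M(t)\}$ be the record set. The \emph{gaps} of a closed set are the connected components of its complement. Let $G(x)$ be the mean number of gaps of $\mathcal R$ that begin in $[0,1]$ and are longer than $x$.

\begin{Theorem}\label{closure}
Let $X\in\mathcal G(H,\kappa)$ and $\mu\in\mathbb{R}$.
\begin{itemize}
    \item[\textup{(i)}] The Gaussian process with mean $\mu\,\EE M$ and with the covariance of $M$ belongs to $\mathcal G\bigl(\frac{1+H}2,\kappa\bigr)$. Its constant in \textup{(G3)} is given by $\sigma'^2=\kappa m\sigma\,\EE\zeta_H$.
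    \item[\textup{(ii)}] As $x\downarrow0$,
    \begin{align*}
        G(x)\sim m\,c_X\,x^{-H},\qquad\text{where}\quad c_X=\frac{(1-H)\kappa}{H\sigma}\,\EE\zeta_H^{-1}.
    \end{align*}
\end{itemize}
\end{Theorem}

The exponent in (ii) is also the tail index of a probability distribution. Consider a perfect integrator with input $X$, threshold $\delta$, and an independent initial potential uniform on $[0,\delta)$. It fires $m/\delta$ times in $(0,1]$ on average. Let $\bar F_\delta(x)$ be the mean number of these spikes that are followed by an ISI longer than $x\delta^{1/H}$, divided by $m/\delta$.

\begin{Theorem}\label{law}
Let $X\in\mathcal G(H,\kappa)$. There is a probability law on $(0,\infty)$, with survival function $\bar F$, such that $\bar F_\delta\to\bar F$ at the continuity points of $\bar F$ as $\delta\downarrow0$. Moreover, $\bar F(x)\sim c_Xx^{-H}$ as $x\to\infty$.
\end{Theorem}

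When $X$ is Brownian motion, this is the one-sided stable law of Gerstein and Mandelbrot. We now turn to the network \eqref{net} and to our main result.

\begin{Theorem}\label{main}
Assume \textbf{A1}--\textbf{A3}. Every layer $k\ge1$ has tail order
\begin{align}\label{alphak}
    \alpha_k=1-2^{-k}\,|1-\alpha_0| .
\end{align}
In particular, $\alpha_k=1-2^{-k}$ for Poisson sources. Moreover, the limit
\begin{align*}
    v_k(x)=\lim\frac{\Var N_k([T,T+xT])}{(\EE N_k(T))^2}
\end{align*}
exists for all $x>0$, and $v_k(x)\sim c_k'\,x^{1+\alpha_k}$ as $x\downarrow0$, with $c_k'\in(0,\infty)$.
\end{Theorem}

The exponents do not depend on the threshold or on the imbalance $\mu$. Since the mean count is asymptotically linear in $x$, the rescaled Fano factor grows like $x^{\alpha_k}$.

The inputs in \cite{LPS} are fully tail dependent, and a common clock produces such dependence. Let $\Theta$ be the inverse of a standard $\gamma$-stable subordinator, with $\gamma\in(0,1)$. Take as sources the processes $N_{0,i}(\Theta(t))$, where the $N_{0,i}$ are Poisson processes of equal rate, independent of each other and of $\Theta$. Each source is then a renewal process with Mittag-Leffler intervals, which are regularly varying of order $\gamma$ \cite{MNV}. All sources are silent whenever the clock pauses. In layer $1$ the signs of the pooled spikes are fair coin tosses, independent of the spike times, as in the case excluded in \cite{LPS}.

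\begin{Theorem}\label{clock}
For these sources assume \textbf{A1}, and let $n,T\to\infty$ with $b=O(\sqrt n)$. Then layer $k\ge1$ has tail order $\gamma(1-2^{-k})$.
\end{Theorem}

Here the first layer destroys consistency by halving the order, and the later layers restore it geometrically fast.

Finally, we allow a slow leak. Let the potentials decay to $0$ exponentially between input spikes, with time constant $T$. A neuron fires when its potential reaches or exceeds $b$, and $b$ is then subtracted. We look at the network long after its start.

\begin{Theorem}\label{leak}
Consider the leaky network with independent Poisson sources of equal rate. Assume \textbf{A1}, and let $n,T,\tau\to\infty$ with $b=O(\sqrt n)$. For each $k\ge1$ there is a nonincreasing function $\Lambda_k$ such that, at its continuity points $x>0$, the mean number of ISIs of a layer $k$ neuron that begin in $[\tau T,(\tau+1)T]$ and are longer than $xT$ converges to $\Lambda_k(x)$. As $x\downarrow0$,
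\begin{align*}
    \Lambda_k(x)\sim c_k''\,x^{-(1-2^{-k})},\qquad c_k''\in(0,\infty).
\end{align*}
\end{Theorem}

\section{Conclusions}\label{conc}

In a wide balanced tree of perfect integrators, heavy tails need not be supplied from outside. The first layer creates them from Poisson input, and each further layer changes their order by \eqref{map}. What is reproduced from layer to layer is the union of the classes $\mathcal G(H,\kappa)$ over $H$, and with it the presence of a power law. The order itself is not reproduced. For sources with finite variance it determines the depth of the neuron.

The results are limit theorems at fixed depth. They give no rate of convergence and say nothing about fixed $n$. We have shown that the orders converge to $1$, but not that the spike trains converge as $k\to\infty$. Whether the covariance recursion has a non-degenerate fixed point, up to scale, remains open. Overlapping input pools, recurrent connections and refractoriness are also outside the present analysis.

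\begin{appendices}

\section{Mathematical background}\label{back}

A positive random variable $S$ is regularly varying of order $\alpha$ if $\PP(S>tx)/\PP(S>x)\to t^{-\alpha}$ as $x\to\infty$, for all $t>0$. The letters $c$ and $C$ denote positive constants that may change from line to line. We write $Z_n\tos Z$ if $Z_n$ converges in law to a continuous process $Z$, locally uniformly on $[0,\infty)$, and $\sup_n\EE\sup_{s\le t}|Z_n(s)|^p<\infty$ for all $t,p>0$.

We use the following known facts. In (F1)--(F3), $U$ is a Gaussian vector and inequalities between vectors are coordinatewise. The statements about constraints $U\le g$ extend to countably many constraints by monotone limits.

\begin{itemize}
\item[(F1)] If all covariances of $U$ are nonnegative, any two nondecreasing square-integrable functions of $U$ have nonnegative covariance \cite{Pitt}. In particular we have Slepian's inequality, $\PP(U\le g\wedge g')\ge\PP(U\le g)\,\PP(U\le g')$.

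\item[(F2)] The function $g\mapsto\log\PP(U\le g)$ is concave \cite{Prekopa}.

\item[(F3)] Let $\PP_0=\PP(\,\cdot\mid U\le g)$, let $\ell=(\ell_i)$ be finitely many linear functions of $U$, and let $\phi$ be smooth, with $\phi$ and $\nabla\phi$ of at most exponential growth. Then
\begin{align*}
    \Var_0\phi(\ell)\le\sum_{i,j}\EE_0[\partial_i\phi(\ell)\,\partial_j\phi(\ell)]\,\Cov(\ell_i,\ell_j),
\end{align*}
where the covariance is taken under $\PP$ \cite{BL}.

\item[(F4)] (Cameron--Martin.) Let $U$ be a Gaussian process, $\ell$ a finite linear combination of its values, and $f=\Cov(U(\cdot),\ell)$. Then $\EE[e^\ell;U\in E]=\EE[e^\ell]\,\PP(U+f\in E)$ for measurable $E$.

\item[(F5)] A continuous Gaussian process on a compact interval, all of whose increments have positive variance, a.s.\ attains its maximum at a single point \cite[Lemma 2.6]{KP}.

\item[(F6)] (Chaining \cite[Section 2.2]{VW}.) Let $Z$ be a separable process on a pseudometric space of diameter at most $C$ that can be covered by $C\varepsilon^{-2}$ balls of radius $\varepsilon$, for all $\varepsilon\le1$. Suppose that $\PP(|Z(s)-Z(t)|>y\,d(s,t))\le Ce^{-cy^2}$. Then $\sup_{s,t}|Z(s)-Z(t)|$ has a Gaussian tail, and $\EE\sup_{d(s,t)\le\varepsilon}|Z(s)-Z(t)|\to0$ as $\varepsilon\to0$. Both bounds depend only on $c$ and $C$.

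\item[(F7)] If $\Lambda$ is nonincreasing, $H\in(0,1)$, and $\int_0^y\Lambda\sim cy^{1-H}$ at $0$ (or at $\infty$), then $\Lambda(y)\sim(1-H)cy^{-H}$ there \cite[Section 1.7]{BGT}.

\item[(F8)] For sources of type (a) or (b), $v(t)=\Var N_0(t)$ is $O(t)$ on bounded intervals and is regularly varying at infinity with index $3-\alpha_0$ \cite{Teugels,GK}.

\item[(F9)] For sources of type (c), with $\alpha=\alpha_0$, the process $\Gamma(1-\alpha)\PP(S>T)N_0(T\,\cdot)$ converges in finite-dimensional distributions to the inverse $\Theta$ of a standard $\alpha$-stable subordinator. This process is continuous and self-similar of index $\alpha$. Its first two moment measures have densities $t^{\alpha-1}/\Gamma(\alpha)$ and, for $s<t$, $s^{\alpha-1}(t-s)^{\alpha-1}/\Gamma(\alpha)^2$ \cite{Bingham,MS}.
\end{itemize}

\section{Proofs}

\subsection*{A ratio limit for barrier probabilities}

A neuron can fire soon only if its input is close to its past maximum. On a logarithmic scale of backward time, this says that a Gaussian process stays below a barrier for a long time. We first show that the far end of the barrier is forgotten.

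Let $U_h$ be continuous Gaussian processes on $[0,L_h]$, with covariances $K_h$, where $h$ runs through a sequence along which $L_h\to\infty$. Put $I_j=[j,j+1)\cap[0,L_h]$ for $j=0,1,\dots$ In this subsection $c$ and $C$ are fixed, and we assume:
\begin{itemize}
\item[(U1)] $0\le K_h(u,v)\le Ce^{-c|u-v|}$, and $K_h(u,v)\ge c$ if $|u-v|\le1$;
\item[(U2)] $\EE\sup_{I_j}|U_h|\le C$ for all $j\le L_h$;
\item[(U3)] $U_h$ converges in law to a process $U$, uniformly on bounded intervals.
\end{itemize}
A \emph{barrier} is a function $g$ with values in $(-\infty,\infty]$ that is bounded below. Let $P_h(g)$ be the probability that $U_h\le g$ at all rational points of $[0,L_h]$. We often drop the index $h$. No constant below depends on it.

\begin{Lemma}\label{lip}
For each $A\ge0$ there is $C_A$ such that, if $g\ge-A$ and $\tilde g\le g+\varepsilon_j$ on $I_j$ with $\varepsilon_j\ge0$, then
\begin{align*}
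    P(\tilde g)\le P(g)\exp\Bigl(C_A\sum_j\varepsilon_j\Bigr).
\end{align*}
Also $P(g)\ge e^{-C_AN}$ if $g\ge -A$ is infinite outside $N$ of the intervals $I_j$.
\end{Lemma}
\begin{proof}
Let $E$ be the set of paths that are at most $-A-1$ on $I_j$. Take $\ell=-c^{-1}(2C+A+1)\,U_h(j)$ in (F4), so that $f\le-(2C+A+1)$ on $I_j$. By (U2), Markov's inequality and the Cauchy--Schwarz inequality,
\begin{align*}
    \tfrac12\le\PP(U_h+f\in E)\le e^{\Var\ell/2}\,\PP(U_h\in E)^{1/2}.
\end{align*}
Thus $\PP(U_h\in E)\ge e^{-C_A}$. By (F1) this gives the second claim, and also $P(g-\one_{I_j})\ge e^{-C_A}P(g)$. The function $\varepsilon\mapsto\log P(g+\varepsilon\one_{I_j})$ is concave by (F2), so its slope for $\varepsilon\ge0$ is at most $C_A$. Now raise the barrier on one interval at a time.
\end{proof}

The next lemma is a multiplicative decoupling inequality. Its proof uses F\"ollmer's drift (see \cite{Lehec}) and the idea of sprinkling, that is, of paying for dependence by a small change of level (see \cite{Muirhead}).

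\begin{Lemma}\label{dec}
For $A\ge0$ and $\eta>0$ there is an integer $d\ge1$ with the following property. Let $a$ be a nonnegative integer, and let $g',g''\ge-A$ be barriers with $g'=\infty$ on $[a,\infty)$ and $g''=\infty$ on $[0,a+d)$. Then
\begin{align*}
    P(g'\wedge g'')\le(1+\eta)\,P(g')\,P(g'').
\end{align*}
\end{Lemma}
\begin{proof}
By monotone limits we may assume that $g'$ and $g''$ are finite only on finite sets $F'$ and $F''$ of rationals. Put $F=F'\cup F''$ and $g=g'\wedge g''$. We may also assume that the covariance matrix $K$ on $F$ is invertible. Indeed, adding small independent Gaussian variables to the coordinates in $F$ preserves (U1), (U2) and the proof of Lemma \ref{lip}, with $C+1$ in place of $C$. Their variance can be sent to zero at the end, because every coordinate has a continuous law.

Let $(B_t)_{t\le1}$ be a Brownian motion in $\mathbb{R}^F$ with covariance $tK$, started at the mean of $U_h$. For $t<1$ put
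\begin{align*}
    \psi(t,x)=\PP(B_1\le g\mid B_t=x),\qquad \rho_t=-\nabla\log\psi(t,B_t).
\end{align*}
All coordinates of $\rho_t$ are nonnegative. Let $\PP^*=\PP(\,\cdot\mid B_1\le g)$. By Girsanov's theorem, $\beta_t=B_t+K\int_0^t\rho_s\,ds$ has under $\PP^*$ the law that $B$ has under $\PP$. Since $\nabla\psi(t,B_t)$ is a $\PP$-martingale, $\EE^*\rho_t=\rho_0$. The vector $\rho_0$ is the gradient of $\log P$ at $g$, so Lemma \ref{lip} gives
\begin{align}\label{force}
    \sum_{u\in F\cap I_j}\EE^*\rho_t(u)\le C_A\qquad\text{for all }j.
\end{align}

For an adapted process $\theta$ write
\begin{align*}
    \mathcal E(\theta)=\exp\Bigl(\int_0^1\theta_t\cdot d\beta_t-\frac12\int_0^1\theta_t\cdot K\theta_t\,dt\Bigr).
\end{align*}
Under $\PP^*$ the process $\psi(t,B_t)$ is a continuous positive semimartingale on $[0,1]$ that goes from $P(g)$ to $1$. Hence $\int_0^1\rho_t\cdot K\rho_t\,dt<\infty$, and It\^o's formula for its logarithm gives $P(g)=\mathcal E(\rho)$, $\PP^*$-a.s. Split $\rho=\rho'+\rho''$ into its parts on $F'$ and $F''$. As $\rho'\cdot K\rho''\ge0$,
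\begin{align}\label{split}
    P(g)\le\mathcal E(\rho')\,\mathcal E(\rho'')\qquad\PP^*\text{-a.s.}
\end{align}

Let $\varepsilon=e^{-cd/2}$, and let $\Omega$ be the event
\begin{align*}
    C\int_0^1\Bigl(\sum_{v\in F''}e^{-c(v-a)}\rho_t(v)+\sum_{u\in F'}e^{-c(a+d-u)}\rho_t(u)\Bigr)dt\le\varepsilon .
\end{align*}
By \eqref{force} and Markov's inequality, $\PP^*(\Omega)\ge1-C'\varepsilon$, where $C'$ depends only on $A$, $c$ and $C$. On $\Omega$, by (U1), we have for $u\in F'$
\begin{align*}
    \Bigl(\beta_1-K\int_0^1\rho_t'\,dt\Bigr)(u)=\Bigl(B_1+K\int_0^1\rho_t''\,dt\Bigr)(u)\le g'(u)+\varepsilon e^{-c(a-u)}.
\end{align*}
Girsanov's theorem, with localization and Fatou's lemma, gives
\begin{align*}
    \EE^*\Bigl[\mathcal E(\rho');\ \beta_1-K\int_0^1\rho_t'\,dt\in E\Bigr]\le\PP(B_1\in E)
\end{align*}
for every Borel set $E$. By Lemma \ref{lip}, after enlarging $C'$, we obtain $\EE^*[\mathcal E(\rho');\Omega]\le e^{C'\varepsilon}P(g')$. In the same way $\EE^*[\mathcal E(\rho'');\Omega]\le e^{C'\varepsilon}P(g'')$. Take square roots in \eqref{split}, integrate over $\Omega$ and apply the Cauchy--Schwarz inequality. This gives
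\begin{align*}
    P(g)\,\PP^*(\Omega)^2\le e^{2C'\varepsilon}P(g')\,P(g''),
\end{align*}
and it suffices to take $d$ large.
\end{proof}

\begin{Proposition}\label{ratio}
Let $g_h$ be continuous, with $|g_h(u)|\le Ae^{-cu}$ and $g_h\to g$ locally uniformly. Then $P_h(g_h)/P_h(0)$ has a finite positive limit, which depends only on $g$ and on the law of $U$.
\end{Proposition}
\begin{proof}
By Lemma \ref{lip} the ratio is bounded away from $0$ and $\infty$. By the same lemma, $\limsup_h|\log P_h(g_h)-\log P_h(g\one_{[0,u_0)})|$ tends to $0$ as the integer $u_0$ tends to infinity. So fix $u_0$, and put $g_1=g\one_{[0,u_0)}$ and $g_0=A\one_{[0,u_0)}\ge g_1$. It is enough to show that
\begin{align*}
    R_h=P_h(g_1)/P_h(g_0)
\end{align*}
converges, since this includes the case $g=0$.

Fix $\eta\in(0,1)$, take $d$ from Lemma \ref{dec}, and put $\theta=Cd/(c\eta)$. Fix also an integer $N$, and take $L_h>u_0+(N+1)d$. For $i=1,\dots,N$ let
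\begin{align*}
    u_i=u_0+id,\qquad \ell_i=\theta\sum_{j=u_i}^{u_i+d-1}U_h(j),\qquad f_i=\Cov(U_h(\cdot),\ell_i),\qquad
    R_{h,i}=\frac{P_h(g_1+f_i)}{P_h(g_0+f_i)}.
\end{align*}
The function $f_i$ is nonnegative, and it is at least $c\theta$ on $[u_i,u_i+d)$. We show that lifting the barrier by $f_i$ hardly changes the ratio on average over $i$, and that it cuts off the far end.

For the first point, let $\PP_0=\PP(\,\cdot\mid U_h\le g_0)$ and $Z_i=e^{-\ell_i}/\EE_0e^{-\ell_i}$. By (F4), $R_{h,i}=\EE_0[Z_i;U_h\le g_1]$. By (F4) and (F2),
\begin{align*}
    \EE_0Z_i^2=e^{\Var\ell_i}\,\frac{P(g_0+2f_i)\,P(g_0)}{P(g_0+f_i)^2}\le e^{\Var\ell_i}.
\end{align*}
By (U1), $\Cov(\ell_i,\ell_j)$ is at most a constant depending on $\eta$ times $e^{-c|i-j|}$. Thus (F3) gives $\Var_0\sum_iZ_i\le C_\eta N$. Since $\EE_0Z_i=1$,
\begin{align}\label{avg}
    \Bigl|R_h-\frac1N\sum_{i=1}^NR_{h,i}\Bigr|\le\sqrt{C_\eta/N}.
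\end{align}

For the second point, fix $i$. For $\iota=0,1$ let $g_\iota'$ equal $g_\iota+f_i$ on $[0,u_i)$ and $\infty$ elsewhere. Let $g''$ equal $f_i$ on $[u_i+d,\infty)$ and $\infty$ elsewhere. By (U2), $U_h\le c\theta$ on $[u_i,u_i+d)$ with probability at least $1-\eta$. So (F1) and Lemma \ref{dec} give
\begin{align*}
    (1-\eta)\,P(g_\iota')\,P(g'')\le P(g_\iota+f_i)\le(1+\eta)\,P(g_\iota')\,P(g'').
\end{align*}
The factor $P(g'')$ does not depend on $\iota$. As both ratios are at most $1$, it follows that
\begin{align}\label{cut}
    \bigl|R_{h,i}-P_h(g_1')/P_h(g_0')\bigr|\le2\eta .
\end{align}
By (U3), $f_i$ converges uniformly on $[0,u_i]$, and $\sup_{[0,u_i)}(U_h-g_\iota')$ converges in law. By Lemma \ref{lip} the distribution functions of these suprema are equicontinuous at $0$ and bounded below there. Hence $P_h(g_\iota')$ has a positive limit.

Now \eqref{avg} and \eqref{cut} give $\limsup R_h-\liminf R_h\le4\eta+2\sqrt{C_\eta/N}$. Let $N\to\infty$ and then $\eta\to0$. Finally, two sequences with the same limits $U$ and $g$ can be interlaced into one, so they give the same value.
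\end{proof}

\subsection*{One neuron}

\begin{proof}[\textbf{Proof of Theorem \ref{local}}]
\emph{Step 1: covariance bounds.} By (G2), $\Cov(X(I),X(J))$ is nondecreasing in $I$ and in $J$ under inclusion. Together with (G1) and (G3), this gives
\begin{align}\label{var}
    c|I|^{2H}\le\Var X(I)\le C|I|^{2H}
\end{align}
for $I$ in any fixed compact subset of $(0,\infty)$. We claim that
\begin{align}\label{cov}
    \Cov(X(I),X(J))\le C\,|I|\,|J|^{2H-1}\qquad\text{if } I\subset J\subset[0,2]\text{ and } I\subset[\tfrac12,2].
\end{align}
Write $I=[t,qt]$, so that $q\le1+2|I|$, and let $N=\lceil|J|/|I|\rceil$. For $0\le i<N$ the intervals $q^iI$ do not overlap. Since $q^i\le e^{2|J|}$, the intervals $q^iJ$ lie in an interval $J^*$ that has the same left endpoint as $J$ and length at most $C|J|$. By (G1) and (G2),
\begin{align*}
    N\Cov(X(I),X(J))\le\sum_{i<N}\Cov(X(q^iI),X(q^iJ))\le\Var X(J^*)\le C|J|^{2H}.
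\end{align*}
The last bound is \eqref{var} if $|J|\le1/4$, and otherwise it holds because $\Var X(J^*)$ is bounded. This proves \eqref{cov}.

\emph{Step 2: rescaling.} For $h<1/2$ define
\begin{align*}
    W(s)=\frac{X(1-hs)-X(1)}{\sigma h^H},\quad -1\le s\le\frac1h,\qquad
    U_h(u)=e^{-Hu}W(e^u),\quad 0\le u\le\log\frac1h .
\end{align*}
The increments of $W$ are nonnegatively correlated. By (G1) the mean of $X$ is a multiple of $t^\kappa$, so $|\EE W(I)|\le Ch^{1-H}|I|$ for $I\subset[-1,1/(2h)]$. By (G1) and (G3), $\Var W(I)\to|I|^{2H}$. With \eqref{var} and (F6), $W$ converges in law, locally uniformly, to fractional Brownian motion of index $H$. So (U3) holds, with a limit that depends only on $H$.

For $1\le r\le s\le1/h$ we have
\begin{align*}
    cr^{2H}\le\Cov(W(r),W(s))\le Crs^{2H-1},\qquad \EE\max_{[0,r]}|W|\le Cr^H .
\end{align*}
When $r\le1/(2h)$ these bounds follow from \eqref{var}, \eqref{cov} and (F6). For larger $r$ they follow from $\Var X([\frac12,1])>0$ and $\EE\max_{[0,1]}X^2<\infty$. Thus (U1) and (U2) hold, and we may take $c\le1-H$ in (U1). From \eqref{cov} we also get
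\begin{align}\label{cross}
    0\le\Cov(W(I),W(s))\le C|I|s^{2H-1}\qquad\text{for } I\subset[-1,1],\ 1\le s\le1/h.
\end{align}

\emph{Step 3: the input near a record.} Put
\begin{align*}
    Q=\max_{[1,1/h]}W,\qquad \pi_h=\PP(Q\le0)=P_h(0),\qquad \|W\|=\max_{[-1,1]}|W|.
\end{align*}
Let $q\ge0$, let $\ell$ be a finite linear combination of values of $W$ on $[-1,1]$, and let $f=\Cov(W(\cdot),\ell)$. By (F4),
\begin{align}\label{laplace}
    \frac{\EE[e^\ell;Q\le q]}{\pi_h}=\EE[e^\ell]\,\frac{P_h(g_h)}{P_h(0)},\qquad g_h(u)=e^{-Hu}\bigl(q-f(e^u)\bigr).
\end{align}
By \eqref{cross} and $H\ge1/2$, we have $|g_h(u)|\le Ae^{-(1-H)u}$ for some $A$. Proposition \ref{ratio} shows that \eqref{laplace} has a limit as $h\downarrow0$, and that this limit is the same for all inputs with index $H$.

Next apply Lemma \ref{lip} with $A=0$, to the barriers $0$ and $qe^{-Hu}$. With \eqref{cross} it gives, for $I\subset[-1,1]$ and $\theta\in\mathbb{R}$,
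\begin{align*}
    \PP(Q\le q)\le e^{Cq}\pi_h,\qquad
    \EE\bigl[e^{\theta W(I)}\mid Q\le q\bigr]\le\exp\bigl(C\theta^2|I|^{2H}+C|\theta||I|\bigr),
\end{align*}
uniformly in $q\ge0$ and $h$. By (F6), the conditional laws of $W|_{[-1,1]}$ are tight, and $\PP(\|W\|\ge y\mid Q\le q)\le Ce^{-cy^2}$.

So for each $q\ge0$ the finite measures $\pi_h^{-1}\PP(W|_{[-1,1]}\in\cdot\,,\,Q\le q)$ converge weakly. Consequently there is a measure $\nu$ on $[0,\infty)\times C[-1,1]$, depending only on $H$, such that
\begin{align}\label{vague}
    \pi_h^{-1}\,\EE\,\phi\bigl(Q^+,W|_{[-1,1]}\bigr)\longrightarrow\int\phi\,d\nu
\end{align}
for every bounded continuous $\phi$ that vanishes when its first argument is large.

\emph{Step 4: the output.} We have $\Delta_h=\sigma h^HD^+$, where
\begin{align*}
    D=\max_{[-1,0]}W-\max\Bigl(Q^+,\ \max_{[0,1]}W\Bigr).
\end{align*}
If $D>0$, then both $D$ and $Q^+$ are at most $\|W\|$. By Step 3,
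\begin{align*}
    \PP(D>0,\ y\le\|W\|<y+1)\le\PP(Q\le y+1,\ \|W\|\ge y)\le Ce^{Cy-cy^2}\pi_h .
\end{align*}
Summing over $y=0,1,\dots$ gives
\begin{align}\label{ui}
    \EE\bigl[e^{\|W\|};D>0\bigr]\le C\pi_h .
\end{align}
By \eqref{vague} and \eqref{ui}, $\int_{D>0}e^D\,d\nu<\infty$, and
\begin{align}\label{conv}
    \pi_h^{-1}\,\EE[\varphi(D);D>0]\longrightarrow\int_{D>0}\varphi(D)\,d\nu
\end{align}
for every $\varphi$ as in the theorem with $\varphi(0)=0$.

The variables $-W(-1)$ and $W(s)$, $s\ge0$, are nonnegatively correlated. For a large constant $y$, (F1) gives
\begin{align*}
    \PP(D\ge1)\ge\pi_h\,\PP\Bigl(\max_{[0,1]}W\le y\Bigr)\,\PP(W(-1)\ge y+1)\ge c\pi_h .
\end{align*}
Hence $w_H=\int D^+d\nu$ is finite and positive. As in \cite{Molchan,AGP}, the normalization now comes from the mean of the maximum. By (G1), $\EE\Delta_h=m((1+h)^\kappa-1)\sim\kappa mh$. So \eqref{conv} with $\varphi(z)=z$ yields
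\begin{align}\label{pi}
    \pi_h\sim\frac{\kappa m}{\sigma w_H}\,h^{1-H}.
\end{align}
Define $\zeta_H$ by $\PP(\zeta_H\in dz)=z\,\nu(D\in dz)/w_H$ for $z>0$. It has the stated moments, and \eqref{loc} holds when $\varphi(0)=0$.

\emph{Step 5: small outputs are negligible.} To remove the condition $\varphi(0)=0$, it suffices to prove that
\begin{align}\label{small}
    \lim_{\varepsilon\downarrow0}\ \limsup_{h\downarrow0}\ \pi_h^{-1}\,\PP(0<D\le\varepsilon)=0 .
\end{align}
Fix $\delta\in(0,1)$ and put $D_\delta(W)=\max_{[-1,-\delta]}W-\max_{[0,1/h]}W$, so that $D_\delta\le D$. If $0<D\le\varepsilon$, then either $\Delta_{\delta h}>0$ or $0<D_\delta\le\varepsilon$. By \eqref{ui} and \eqref{pi}, the first event has probability at most $C\delta^{1-H}\pi_h$ for small $h$.

For the second event take $\ell=W(-\delta)$ and $f=\Cov(W(\cdot),\ell)$. Then $f\le0$ on $[0,1/h]$, and $f\ge c\delta^{2H}$ on $[-1,-\delta]$. So $\theta\mapsto D_\delta(W+\theta f)$ increases with slope at least $c\delta^{2H}$, and
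\begin{align*}
    \int_0^1\PP\bigl(0<D_\delta(W+\theta f)\le\varepsilon\bigr)\,d\theta\le C_\delta\,\varepsilon\,\PP\bigl(D_\delta(W+f)>0\bigr).
\end{align*}
Apply (F4) to both sides. Since $|\ell|\le\|W\|$, and $\EE e^{\theta\ell}$ is bounded above and below, \eqref{ui} gives
\begin{align*}
    \EE\bigl[e^{-\|W\|};\,0<D_\delta\le\varepsilon\bigr]\le C_\delta\,\varepsilon\,\pi_h .
\end{align*}
By the Cauchy--Schwarz inequality and \eqref{ui} again, $\PP(0<D_\delta\le\varepsilon)\le C_\delta\sqrt\varepsilon\,\pi_h$. Letting $h$, $\varepsilon$ and $\delta$ tend to zero, in this order, proves \eqref{small}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{closure}}]
(i) Property (G1) is inherited from $M$, and (G2) is Proposition \ref{assoc}. The process has a continuous version because $\Var M([s,t])\le\EE M(t)^2-\EE M(s)^2=C(t^{2\kappa}-s^{2\kappa})$. By \eqref{loc} with $\varphi(z)=z^2$, and since $(\EE\Delta_h)^2=O(h^2)$ and $H<1$,
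\begin{align}\label{varout}
    \Var\Delta_h\sim\kappa m\sigma\,\EE\zeta_H\;h^{1+H}.
\end{align}

(ii) By (F5), for fixed $s<t$ we have almost surely
\begin{align}\label{rec}
    \mathcal R\cap(s,t]\ne\emptyset\iff M(t)>M(s).
\end{align}
Indeed, if $M(t)=M(s)$, a record in $(s,t]$ would be a second maximum point of $X$ on $[0,t]$.

By (G1), $\mathcal Z=\log(\mathcal R\setminus\{0\})$ is a stationary closed subset of $\mathbb{R}$. By \eqref{rec}, and \eqref{loc} with $\varphi=1$,
\begin{align*}
    \PP(\mathcal Z\cap(-y,0]\ne\emptyset)=\PP(\Delta_{e^y-1}>0)\sim\frac{\kappa m}{\sigma}\,\EE\zeta_H^{-1}\;y^{1-H}\qquad(y\downarrow0).
\end{align*}
In particular $0\notin\mathcal Z$ a.s., and so $\mathcal R$ has Lebesgue measure zero.

Let $\Lambda(y)$ be the mean number of gaps of $\mathcal Z$ that begin in $[0,1]$ and are longer than $y$. The event in the last display says that $0$ lies in a gap, at distance less than $y$ from its left endpoint. By Campbell's formula its probability is $\int_0^y\Lambda$. Hence $\int_0^\infty\Lambda\le1$, and by (F7)
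\begin{align}\label{Lambda}
    \Lambda(y)\sim Hm\,c_X\,y^{-H}\qquad(y\downarrow0).
\end{align}
A gap of $\mathcal R$ that begins at $t>0$ is longer than $x$ exactly when its logarithmic length exceeds $\log(1+x/t)$. At most one gap begins at $0$. Therefore
\begin{align*}
    G(x)=O(1)+\int_0^1\Lambda\bigl(\log(1+x/t)\bigr)\frac{dt}t=O(1)+\int_x^\infty\Lambda\bigl(\log(1+z)\bigr)\frac{dz}z .
\end{align*}
The last integral converges at infinity because $\Lambda$ is integrable, and \eqref{Lambda} gives the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{law}}]
Fix $x>0$ and put $h=x\delta^{1/H}$. Truncate at $h$ the ISIs that follow the spikes in $(0,1]$, and add them up. Up to an error of at most $2h$, the sum is the measure of the set of $t\in[0,1]$ for which $(t,t+h]$ contains a spike. Given $X$, this interval contains a spike with probability $\min(1,M([t,t+h])/\delta)$. Taking expectations,
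\begin{align*}
    \frac1x\int_0^x\bar F_\delta(y)\,dy=\int_0^1\frac{\EE\min(\delta,M([t,t+h]))}{mh}\,dt+O(\delta).
\end{align*}
The integrand on the right is at most $((t+h)^\kappa-t^\kappa)/h\le C(1+t^{\kappa-1})$ for $h\le1$. Since $M([t,t+h])$ has the law of $t^\kappa\Delta_{h/t}$, Theorem \ref{local} shows that the integrand converges to
\begin{align*}
    \kappa t^{\kappa-1}\,\EE\min\Bigl(1,\frac{t^{H-\kappa}}{\sigma\zeta_Hx^H}\Bigr).
\end{align*}
Let $\vartheta$ have density $\kappa t^{\kappa-1}$ on $(0,1)$ and be independent of $\zeta_H$. Put $\xi=\vartheta^{H-\kappa}/(\sigma\zeta_H)$, so that $(1-H)\EE\xi=c_X$. By dominated convergence,
\begin{align*}
    \int_0^x\bar F_\delta(y)\,dy\longrightarrow\Psi(x)=\EE\min\bigl(x,\ \xi x^{1-H}\bigr).
\end{align*}
These functions are concave. Hence $\bar F_\delta$ converges to the right derivative $\bar F$ of $\Psi$ wherever $\bar F$ is continuous. Since $\Psi(x)/x\to1$ as $x\downarrow0$, we have $\bar F(0+)=1$. Since $\Psi(x)\sim\EE\xi\,x^{1-H}$ as $x\to\infty$, (F7) gives $\bar F(x)\sim c_Xx^{-H}$.
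\end{proof}

\subsection*{The network}

We need a central limit theorem for monotone processes. It is a standard consequence of symmetrization and chaining, and we include the argument.

\begin{Lemma}\label{clt}
Let $\Phi_n$ be nondecreasing right-continuous processes with $\Phi_n(0)=0$ that converge to $\Phi$ in finite-dimensional distributions. Suppose that $\sup_n\EE\Phi_n(t)^p<\infty$ for all $t,p>0$, and that $\EE\Phi(t)^2$ is continuous. Let $\Phi_{n,i}$ be independent copies of $\Phi_n$, and let $n^{-1/2}\sum_ie_i\to\mu$. Then
\begin{align*}
    n^{-1/2}\sum_{i=1}^ne_i\Phi_{n,i}\tos X,
\end{align*}
where $X$ is Gaussian with mean $\mu\,\EE\Phi$ and with the covariance of $\Phi$.
\end{Lemma}
\begin{proof}
The finite-dimensional distributions converge by Lyapunov's theorem. Pair positive with negative signs as far as possible. There remain $O(\sqrt n)$ terms of equal sign. Their contribution is monotone, has bounded moments, and converges in probability at each time to $\mu\,\EE\Phi$. This limit is continuous, because $(\EE\Phi([s,t]))^2\le\EE\Phi(t)^2-\EE\Phi(s)^2$. So the convergence is locally uniform. For the same reasons $V_n=n^{-1}\sum_i\Phi_{n,i}^2$ has bounded moments and converges to $\EE\Phi^2$, locally uniformly in probability.

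The law of the paired part does not change if each pair is multiplied by an independent fair sign. Given the $\Phi_{n,i}$, its increment over $[s,t]$ is then sub-Gaussian by Hoeffding's inequality, with variance parameter at most
\begin{align*}
    n^{-1}\sum_i\Phi_{n,i}([s,t])^2\le V_n(t)-V_n(s).
\end{align*}
On $[0,t_0]$, apply (F6) conditionally with the pseudometric $|V_n(t)-V_n(s)|^{1/2}$, after dividing both the process and the pseudometric by $(1+V_n(t_0))^{1/2}$. This gives the moment bounds and asymptotic equicontinuity.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
\emph{Step 1: the first layer.} We show that there are $\kappa>0$ and constants $a_1$, with $a_1/\sqrt n\to\infty$, such that
\begin{align}\label{first}
    Y_1(T\,\cdot)/a_1\tos X_1\in\mathcal G(\alpha_1,\kappa).
\end{align}

For Poisson sources of rate $\lambda$, $Y_1$ is a symmetric simple random walk with jump rate $n\lambda$. Take $a_1=\sqrt{n\lambda T}$. The invariance principle and Doob's inequality give \eqref{first} with $X_1$ a Brownian motion.

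For type (c), put $\Phi_n=\Gamma(1-\alpha_0)\PP(S>T)N_0(T\,\cdot)$. The count $N_0(Tt)$ is smaller than the index of the first interval longer than $Tt$, which is geometric. So the moments of $\Phi_n(t)$ are bounded. By (F9) and Lemma \ref{clt} the convergence in \eqref{first} holds with $a_1=\sqrt n/(\Gamma(1-\alpha_0)\PP(S>T))$. The limit is centred and self-similar of index $\alpha_0$. Its increments have the covariance density
\begin{align*}
    \Gamma(\alpha_0)^{-2}\,s^{\alpha_0-1}\bigl((t-s)^{\alpha_0-1}-t^{\alpha_0-1}\bigr)>0,\qquad s<t.
\end{align*}
This gives (G2), and (G3) with $2H=1+\alpha_0=2\alpha_1$.

For the remaining sources take $a_1=\sqrt{nv(T)}$, with $v$ as in (F8). For fixed $T$, Lemma \ref{clt} gives $Y_1(T\,\cdot)/a_1\tos X^T$ as $n\to\infty$. Here $X^T$ is centred Gaussian, with stationary increments and variance $v(Tt)/v(T)$. By (F8) this variance tends to $t^{2\alpha_1}$ as $T\to\infty$. By (F8) and Potter's bounds it is at most $C\sqrt t$ for $t\le1$ and large $T$. So $X^T\tos X_1$, a fractional Brownian motion of index $\alpha_1\in[1/2,1)$, which lies in $\mathcal G(\alpha_1,\alpha_1)$. Choose $n_0(T)$ so that, for $n\ge n_0(T)$, the laws of $Y_1(T\,\cdot)/a_1$ and $X^T$ are within $1/T$ in a metric for weak convergence, and the $j$-th moments of their sup norms on $[0,j]$ differ by at most $1$ for all integers $j\le T$. Then \eqref{first} holds.

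\emph{Step 2: induction on the layer.} Put $a_{k+1}=a_k\sqrt n/b$. Since $b=O(\sqrt n)$ and $a_1/\sqrt n\to\infty$, we have $b/a_k\to0$ for every $k$. Suppose that $Y_k(T\,\cdot)/a_k\tos X_k\in\mathcal G(\alpha_k,\kappa)$, and let $M_k$ be the running maximum of $X_k$. By \eqref{net},
\begin{align}\label{count}
    \Phi_n:=b\,N_k(T\,\cdot)/a_k\tos M_k,\qquad
    Y_{k+1}(T\,\cdot)/a_{k+1}=n^{-1/2}\sum_ie_i\Phi_{n,i}.
\end{align}
The copies $\Phi_{n,i}$ are independent, because they come from disjoint subtrees. Lemma \ref{clt} and Theorem \ref{closure}(i) give $Y_{k+1}(T\,\cdot)/a_{k+1}\tos X_{k+1}\in\mathcal G(\alpha_{k+1},\kappa)$, since $\alpha_{k+1}=(1+\alpha_k)/2$. The statement about $v_k$ follows from \eqref{count} and \eqref{varout}.

\emph{Step 3: the intervals.} By Skorokhod's representation we may assume that $Y_k(T\,\cdot)/a_k$ converges to $X_k$ almost surely. Let $\mathcal S$ consist of $0$ and the spike times divided by $T$, and let $\mathcal R_k$ be the record set of $X_k$. Each spike time is a record time of $Y_k$, so every limit point of the sets $\mathcal S$ lies in $\mathcal R_k$. Conversely, by \eqref{rec} for rational endpoints, $M_k$ increases in each neighbourhood of a positive point of $\mathcal R_k$. By \eqref{count}, such a neighbourhood eventually meets $\mathcal S$.

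It follows that every gap of $\mathcal R_k$ is the limit of exactly one gap of $\mathcal S$. Also, any convergent sequence of gaps of $\mathcal S$ that begin in $[0,1]$ and are longer than $x$ has a gap of $\mathcal R_k$ as its limit. The set $\mathcal R_k$ has countably many gaps, and its law is invariant under dilations. So, almost surely, no gap begins at $1$ and no gap has length exactly $x$. Hence $\mathcal N_k(x)$ converges a.s.\ to the corresponding count for $\mathcal R_k$. As $\mathcal N_k(x)\le1+1/x$, the means converge too. Theorem \ref{closure}(ii), with $H=\alpha_k$, completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{clock}}]
The recursion \eqref{net} commutes with continuous nondecreasing changes of time. Let $\Sigma$ be the $\gamma$-stable subordinator. By its scaling property, the spike times divided by $T$, together with $0$, have the law of $\Sigma(\mathcal S)$. Here $\mathcal S$ is the set of Step 3 above for the Poisson network with window $T^\gamma$, and it is independent of $\Sigma$.

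The set $\mathcal R_k$ has measure zero, so $\Sigma$ is a.s.\ continuous at all its points. Also, $\Sigma$ is strictly increasing and unbounded. Hence $\Sigma(\mathcal S)$ converges to $\Sigma(\mathcal R_k)$ in the sense of Step 3. The law of this limit is invariant under dilations. As before, $\EE\,\mathcal N_k(x)$ converges to the mean of the corresponding count for $\Sigma(\mathcal R_k)$.

The gaps of $\Sigma(\mathcal R_k)$ are the intervals $(\Sigma(s),\Sigma(t))$, where $(s,t)$ is a gap of $\mathcal R_k$. Given $\mathcal R_k$, such a gap is counted with probability
\begin{align*}
    \PP(\Sigma(s)\le1)\,\PP(\Sigma(t-s)>x)=\PP(s\le\Theta_1,\ t-s>x^\gamma\Theta_2),
\end{align*}
where $\Theta_1$ and $\Theta_2$ are independent copies of $\Sigma(1)^{-\gamma}$. The limit is therefore $\EE\,G_k(x^\gamma\Theta_2/\Theta_1)$, where $G_k$ is the function of the Poisson network. With $\alpha_k=1-2^{-k}$ we have $G_k(y)\sim c_ky^{-\alpha_k}$ at $0$, and $G_k(y)\le C(1+y^{-\alpha_k})$ for all $y$. Since $\alpha_k<1$, the moment $\EE(\Theta_1/\Theta_2)^{\alpha_k}$ is finite. By dominated convergence, the limit is asymptotic to $c_k\,\EE(\Theta_1/\Theta_2)^{\alpha_k}\,x^{-\gamma\alpha_k}$ as $x\downarrow0$.
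\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{leak}}]
Replace the real time $u$ by $t=e^{u/T-\tau}$. If a layer $k$ neuron fires at the times $t_j$ of this clock, put
\begin{align*}
    \tilde N_k(t)=\sum_{t_j\le t}t_j,\qquad \tilde Y_k=\sum_ie_i\tilde N_{k-1,i}.
\end{align*}
The potential of the neuron is $(\tilde Y_k(t)-b\tilde N_k(t))/t$. It is always below $b$, and it is nonnegative just after a spike. Since $\tilde N_k$ is nondecreasing,
\begin{align*}
    \max_{s\le t}\tilde Y_k(s)-bt\le b\tilde N_k(t)\le\max_{s\le t}\tilde Y_k(s),
\end{align*}
and at a spike time $t$ the input $\tilde Y_k$ is within $bt$ of its running maximum.

The process $\tilde Y_1$ is a martingale with independent increments. Its jumps up to time $t$ have size at most $t$, and its variance is $n\lambda T(t^2-e^{-2\tau})^+/2$, where $\lambda$ is the rate of the sources. With $a_1=\sqrt{n\lambda T/2}$, the invariance principle and Doob's inequality give $\tilde Y_1/a_1\tos(B(t^2))_{t\ge0}$ for a Brownian motion $B$. This limit lies in $\mathcal G(1/2,1)$.

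The errors $bt/a_k$ vanish locally uniformly, so Steps 2 and 3 of the proof of Theorem \ref{main} apply. The spike times in the clock $t$, together with $0$, converge to the record set of a process in $\mathcal G(1-2^{-k},1)$. Taking logarithms, the times $u/T-\tau$ converge to the stationary set $\mathcal Z$ of the proof of Theorem \ref{closure}. Let $\Lambda_k$ be its function $\Lambda$. Almost surely no gap of $\mathcal Z$ begins at $0$ or at $1$. If $\Lambda_k$ is continuous at $x$, then almost surely no gap has length $x$. The counts are bounded by $1+1/x$, so their means converge to $\Lambda_k(x)$. The asymptotics is \eqref{Lambda}.
\end{proof}

\end{appendices}

\end{document}
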